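# THE PRICE OF DISPENSING WITH BINARY VARIABLES IN COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Complementarity constraints can be modeled with auxiliary binary variables, or enforced by branching and cutting in the continuous variables alone. We show that the second choice can make the smallest branch-and-cut proof exponentially larger. For every large prime $n$ we construct a problem with $d=O(n^{31})$ variables in $[0,1]$, complementary in pairs, and with small integer data. With binary variables, $O(d^2)$ lift-and-project cuts solve it without branching. Without them, every tree that improves the LP bound has at least $2^{n/300}$ nodes. This holds even if the tree branches on arbitrary hyperplanes and uses every linear cut implied by complementarity together with $n$ aggregated rows. If large objective coefficients are allowed, the separation also holds with knapsack constraints only. We further show that, for knapsack constraints satisfied by every unit vector, no number of rounds of single-row cuts brings the bound below half of the LP value, although the optimum can be smaller by an arbitrary factor.

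**1. Introduction.** Let $d$ variables be divided into groups $\{x_{ij}: j\in N_i\}$, $i\in M$, and let
$$X=\{x\in[0,1]^d:\ x_{ij}x_{ij'}=0 \text{ for all } i\in M \text{ and } j\ne j'\}.$$
The complementarity problem (CP) is
$$\max\{cx:\ Ax\le b,\ x\in X\}. \tag{1}$$
When $Ax\le b$ is one inequality with nonnegative data, the convex hull of the feasible set is the complementarity knapsack polytope of de Farias, Johnson, and Nemhauser (2002).

Branch-and-cut can be applied to CP in two ways. The *binary model* (Dantzig 1960) replaces $x\in X$ by
$$0\le x_{ij}\le y_{ij},\qquad \sum_{j\in N_i}y_{ij}\le 1,\qquad y_{ij}\in\{0,1\}. \tag{2}$$
The *continuous model* keeps only $x$ and enforces complementarity by branching (Beale and Tomlin 1970). De Farias et al. (2001, 2002) argued for the continuous model, since the binary variables enlarge the problem and hide its structure. They studied the knapsack polytope in order to supply cuts for problems with many rows. That work was continued by de Farias et al. (2014) and Del Pia et al. (2022).

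Every cut or disjunction in $x$ remains valid in the binary model. The question behind this line of work is the converse: do sufficiently good cuts in $x$ make $y$ superfluous? To answer it, we give the continuous model all such cuts at once.

DEFINITION 1. An inequality is a *$k$-row cut* for a linear system if there are $k$ nonnegative combinations of the inequalities of the system such that every point of $X$ that satisfies these combinations also satisfies the inequality. A *$k$-row tree* is a rooted tree with a linear system in $x$ at each node, subject to three rules.

- The system of the root is $Ax\le b$, $0\le x\le 1$.
- An only child has the system of its parent and one $k$-row cut for that system.
- Two siblings have the system of their parent and one new inequality each. Every point of $X$ must satisfy at least one of the two new inequalities.

The tree *proves the bound $z$* if the system of every leaf implies $cx\le z$. □

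Coefficients are arbitrary real numbers, cuts may be reused freely, and nothing is charged for finding them. The branching rule includes that of Beale and Tomlin, as well as branching on any hyperplane. Every facet of the complementarity knapsack polytope of an original or aggregated row is a 1-row cut. By LP duality, every disjunctive cut from $k$ polyhedra that cover $X$ is a $k$-row cut, with one aggregated row for each term. In particular, 2-row cuts suffice to describe the convex hull of the feasible set (Balas 1979).

To the binary model we allow only *lift-and-project cuts* (Balas et al. 1993). These are the inequalities valid for the current relaxation both when some binary variable is 0 and when it is 1. Our main result, Theorem 2, gives instances on which polynomially many such cuts prove optimality, while $n$-row trees need $2^{\Omega(n)}$ nodes. On these instances the lift-and-project disjunctions are just the complementarity conditions. So the advantage of the binary model comes from having $y$ appear in the cuts.

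To our knowledge, no superpolynomial separation of the two models was known. Bodur et al. (2017) and Dash et al. (2018) showed that additional variables can strengthen split closures of mixed-integer sets. Exponential lower bounds for 0–1 programs are known for cutting planes (Pudlák 1997, Garg et al. 2020), branch-and-cut (Dash 2005), general branching (Gläser and Pfetsch 2023), and Lovász–Schrijver proofs (Sheshadri 2026). These arguments divide the binary variables between two players, so they bound a model that contains those variables. Closest to our result in spirit, Sheshadri shows that hard clique–coloring formulas become easy when products of the two players' variables are added. We show that the standard variables (2) can supply such products when the continuous variables cannot.

Our proof borrows several ideas. Triangles, and the deletion of exceptional rows and columns, come from Garg et al. (2020), and spread sets come from Göös et al. (2016). The Fourier estimates follow the pattern of Sherstov (2011). Signed weights built from random injections, and spread sets above a threshold, are also used by Sheshadri (2026). Our treatment of branching is a form of the binary search of Gläser and Pfetsch (2023). The main new tool is the game in Lemmas 3 and 4, which treats the two players symmetrically. For symmetric constructions, Chattopadhyay et al. (2021) obtained lower bounds on communication protocols, whereas we must handle proofs that reuse their cuts.

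We write $[n]=\{1,\dots,n\}$, and $[\,\cdot\,]$ also denotes the 0–1 value of a statement. In §2 we show that single-row cuts are limited on every knapsack-constrained instance in which the unit vectors are feasible. In §3 we state the main theorem and solve its instances in the binary model. In §4 we turn trees into a combinatorial object, whose size we bound in §5. In §6 we treat knapsack and cardinality constraints and list open questions.

**2. Cuts from a single row.** For a bounded pure integer program, repeated cuts from single aggregated rows reach the integer hull (Chvátal 1973). Bodur et al. (2018) study the strength of such cuts for packing problems. For complementarity problems, the analogue of Chvátal's theorem fails.

THEOREM 1. *Suppose that $A\ge0$ and that every unit vector satisfies $Ax\le b$. Let*
$$P=\Big\{x\ge0:\ Ax\le b,\ \sum_{j\in N_i}x_{ij}\le1\ \ \forall i\in M\Big\}.$$
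*Every inequality obtained from this system by successively adding 1-row cuts is valid for $\frac12P$. Hence such cuts never bring the bound below $\frac12\max\{cx:x\in P\}$.*

PROOF. Let $Q$ consist of $\frac12P$ and the unit vectors. We show by induction that all the inequalities hold on $Q$. Let $ax\le a_0$ be a nonnegative combination of inequalities that hold on $Q$, and let $a^+$ be the positive part of $a$. Setting coordinates to zero does not take a point out of $Q$, so $a^+x\le a_0$ also holds on $Q$. It suffices to show that $Q\subseteq\operatorname{conv}(S)$, where $S=\{x\in X:a^+x\le a_0\}$.

The unit vectors lie in $S$. Also, $P$ is contained in the polytope
$$\Big\{x\ge0:\ a^+x\le2a_0,\ \sum_{j}x_{ij}\le1\ \ \forall i\Big\}.$$
A vertex $z$ of this polytope lies on an edge of a product of simplices. Thus $z=\theta e+(1-\theta)e'+z'$, where $0\le\theta\le1$, each of $e,e'$ is zero or a unit vector of one fixed group, and $z'\in X$ is supported on the other groups.

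Let $\tau\in[0,1]$ be largest with $a^+(\theta e+\tau z')\le a_0$. Put $x'=\theta e+\tau z'$ and $x''=(1-\theta)e'+(1-\tau)z'$. Then $x'\in S$. Either $\tau=1$ or $a^+x'=a_0$, and in both cases $x''\in S$. Therefore $z/2=(x'+x'')/2\in\operatorname{conv}(S)$. □

EXAMPLE 1. Take $m$ groups of $m$ variables, impose $\sum_i x_{ij_i}\le1$ for all $(j_1,\dots,j_m)\in[m]^m$, and maximize the sum of all variables. The optimal value is 1. The point with all coordinates $1/m$ lies in $P$, so 1-row cuts leave a bound of at least $m/2$. □

A fair test of the continuous model must therefore allow branching and cuts from several rows.

**3. A problem that binary variables make easy.** The main result is the following.

THEOREM 2. *For every sufficiently large prime $n$ there is an explicit instance $\mathrm{CP}_n$ of* (1) *with $d\le3n^{31}$ variables and $O(d^2)$ constraints, in which every group has two variables and all data are integers of absolute value at most 3, such that:*

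(a) *The optimal value is $n-1$. In the binary model, $O(d^2)$ lift-and-project cuts with integer coefficients of absolute value $O(d)$ reduce the LP bound to $n-1$.*

(b) *The LP bound is $n$, and every $n$-row tree that proves a bound smaller than $n$ has at least $2^{n/300}$ nodes.*

The construction rests on a small observation.

EXAMPLE 2. Let $u,v\in\{0,1\}$, and let $s,t$ be a complementary pair with $2s=u+v$ and $2s+2t\ge1$. The binary variable $y$ attached to $s$ equals 1 if $u+v\ge1$. Otherwise $t>0$, and so $y=0$. Hence $u+v-y=uv$, and a linear inequality in the binary model can contain this product. □

From now on, $n$ is a sufficiently large prime. Let $q=n^{10}$, let $G=\mathbb F_q^2$, and let $\omega$ generate $\mathbb F_q^*$. Note that $n-1$ divides $q-1$. For $j\in[n-1]$ put
$$D_j=\{(z,z^2):\ z=\omega^j\zeta^{\,n-1}\text{ for some }\zeta\in\mathbb F_q^*\}.$$
These sets are disjoint and have equal size. Form a bipartite graph on two copies of $G$ in which $gh$ is an edge *of color $j$* if $h-g\in D_j$. Let $E$ be its edge set, and put $\lambda=2n^{-4}$.

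PROPOSITION 1. *The graph has no 4-cycle. The average over $D_j$ of any nontrivial character of $G$ has absolute value at most $\lambda$.*

PROOF. Suppose $gh,gh',g'h,g'h'\in E$. We have $(h-g)+(h'-g')=(h'-g)+(h-g')$. In odd characteristic, the sum and the sum of squares of two elements determine the unordered pair. So $h-g$ equals $h'-g$ or $h-g'$, that is, $h=h'$ or $g=g'$.

The average in question is $(q-1)^{-1}\sum_{\zeta\ne0}\psi(F(\zeta))$, where $\psi$ is a nontrivial additive character of $\mathbb F_q$ and $F$ is a polynomial of degree $n-1$ or $2n-2$. Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) states that $|\sum_{\zeta\in\mathbb F_q}\psi(F(\zeta))|\le(\deg F-1)\sqrt q$ when $\deg F$ is positive and prime to $q$. The average is thus at most $(2n-2)\sqrt q/(q-1)\le 2n/\sqrt q=\lambda$ in absolute value. □

The problem $\mathrm{CP}_n$ asks for as many edges of distinct colors as possible, using $n$ slots. For each slot $i\in[n]$ it has the complementary pairs $(u_{ig},\bar u_{ig})$ and $(v_{ig},\bar v_{ig})$ for $g\in G$, and $(s_{ie},t_{ie})$ for $e\in E$. The objective is to maximize $\sum_i\sum_gu_{ig}$, subject to
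$$u_{ig}+\bar u_{ig}=1,\qquad v_{ig}+\bar v_{ig}=1,\qquad g\in G, \tag{3}$$
$$\sum_gu_{ig}\le1,\qquad \sum_hv_{ih}=1, \tag{4}$$
$$u_{ig}+v_{ih}\le1,\qquad gh\notin E, \tag{5}$$
$$2s_{ie}=u_{ig}+v_{ih},\qquad 2s_{ie}+2t_{ie}\ge1,\qquad e=gh\in E, \tag{6}$$
for every slot $i$, and
$$2s_{ie}+2s_{je'}\le3\qquad\text{whenever }(i,e)\ne(j,e')\text{ and }e,e'\text{ have the same color.} \tag{7}$$
An equation counts as two inequalities. There are $d=2nq^2(q+1)\le3n^{31}$ variables.

PROOF OF THEOREM 2(a). In slot $i<n$, set $u$ and $v$ to 1 at the ends of an edge of color $i$. In slot $n$, set one $v_{nh}$ to 1. Set all other $u$ and $v$ to 0, define $\bar u,\bar v,s$ by the equations, and let $t_{ie}=[s_{ie}=0]$. This solution is feasible and has value $n-1$.

In the LP relaxation of the binary model, (2) and (3) force the binary variables of $u_{ig}$ and $v_{ih}$ to equal $u_{ig}$ and $v_{ih}$. For $p=(i,gh)$ with $gh\in E$, write $u_p=u_{ig}$ and $v_p=v_{ih}$, and let $y_p$ be the binary variable of $s_p$. Abbreviate $w_p=u_p+v_p-y_p$. We add three families of cuts.

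*Step 1.* If $y_p=0$, then $u_p=v_p=w_p=0$. If $y_p=1$, then $t_p=0$ and $w_p=u_p+v_p-1=2s_p-1\ge0$. So the disjunction on $y_p$ gives
$$w_p\ge0,\qquad w_p\le u_p,\qquad w_p\le v_p.$$
By (7), it also gives $w_p\le2-u_{p'}-v_{p'}$ for every $p'\ne p$ of the same color.

*Step 2.* The disjunction on $u_{ig}$ gives
$$u_{ig}\le\sum_{h:\,gh\in E}w_{(i,gh)}.$$
This is clear if $u_{ig}=0$. If $u_{ig}=1$, then $w_{(i,gh)}\ge v_{ih}$ for each neighbor $h$ of $g$, and these $v_{ih}$ sum to 1 by (4) and (5).

*Step 3.* List the pairs $p$ of one color as $p_1,p_2,\dots$, and let $W_j=w_{p_1}+\dots+w_{p_j}$. Suppose that $W_{j-1}\le1$ has been derived, and let $p=p_j$. The disjunction on $v_p$ gives
$$W_{j-1}\le(1-v_p)+d(1-u_p),$$
because for $v_p=1$ each summand is at most $1-u_p$. The disjunction on $u_p$ now gives $W_j\le1$. Indeed, $u_p=0$ implies $w_p\le0$, and $u_p=1$ implies $W_{j-1}\le1-v_p\le1-w_p$.

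Summing Step 2 over all $i,g$ and Step 3 over the colors, we obtain $\sum u_{ig}\le\sum_pw_p\le n-1$. □

**4. From trees to triangles.** Let $\Omega=G^n$. We call an element $(\alpha,\beta)$ of $\Omega\times\Omega$ a *cell*. It is *admissible* if $\alpha_i\beta_i\in E$ for all $i$. For $I\subseteq[n]$, let $C_I$ be the set of admissible cells in which two slots of $I$ have edges of the same color. Let $\mathcal C=\{C_I:|I|=2\}$.

To each cell we assign a point $x(\alpha,\beta)$ by
$$u_{ig}=[\alpha_i=g],\qquad v_{ih}=[\beta_i=h],\qquad t_{i,gh}=\tfrac12[\alpha_ih\notin E]+\tfrac12[g\beta_i\notin E],$$
with $\bar u,\bar v,s$ given by the equations in (3) and (6).

PROPOSITION 2. *Every coordinate of $x(\alpha,\beta)$ is a function of $\alpha$ plus a function of $\beta$. If the cell is admissible, then $x(\alpha,\beta)$ lies in $X$, satisfies* (3)–(6), *and has objective value $n$. The admissible cells that violate any one inequality of* (7) *lie in a single member of $\mathcal C$.*

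PROOF. The first claim, (3)–(5), and the objective value are immediate. If $s_{i,gh}>0$, then $\alpha_i=g$ or $\beta_i=h$. In either case $\alpha_ih$ and $g\beta_i$ are both edges, so $t_{i,gh}=0$. If $s_{i,gh}=t_{i,gh}=0$, then $g,h,\alpha_i,\beta_i$ form a 4-cycle, which is impossible. Since both variables are multiples of $\frac12$, (6) follows. Finally, a violation of (7) requires $s_{ie}=s_{je'}=1$. Then $e=\alpha_i\beta_i$, $e'=\alpha_j\beta_j$, and $i\ne j$. □

A *rectangle* is a set $U\times V$ of cells. A *triangle* is a set
$$\{(\alpha,\beta):f(\alpha)+f'(\beta)>0\},\qquad f,f':\Omega\to\mathbb R.$$
Since $\Omega$ is finite, the complement of a triangle is a triangle, and so is the intersection of a triangle with a rectangle. By Proposition 2, the cells whose points violate a given linear inequality in $x$ form a triangle, which we call the triangle *of* that inequality. This is the property that fails for inequalities involving $y$.

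DEFINITION 2. A set of cells is *covered* by some other sets if each of its admissible cells lies in one of them. Let $\mathcal H$ be a family of sets of cells. A *refutation of $\mathcal H$* is a sequence of triangles ending with $\Omega\times\Omega$, in which each triangle is covered either by at most $n$ earlier triangles, or by one member of $\mathcal H$ and at most one earlier triangle. □

Put $L=\lceil\log_2(|\Omega|+1)\rceil$. As $|\Omega|=n^{20n}$, we have $L\le n^{3/2}$.

LEMMA 1. *Every triangle is a disjoint union $B_1\cup\dots\cup B_L$ in which*
$$B_j=R_j\cap\{F_j(\alpha)=F'_j(\beta)\},\qquad B_1\cup\dots\cup B_{j-1}=\{F_j(\alpha)>F'_j(\beta)\},$$
*for some rectangles $R_j$ and integer-valued functions $F_j,F'_j$.*

PROOF. Let $F(\alpha)$ and $F'(\beta)$ count the $\alpha'\in\Omega$ with $f(\alpha')\le f(\alpha)$ and with $f(\alpha')\le-f'(\beta)$, respectively. The triangle is $\{F(\alpha)>F'(\beta)\}$. Write $F$ and $F'$ with $L$ binary digits. Let $F_j$ and $F'_j$ be the numbers formed by their first $j-1$ digits, and let $R_j$ be the set where their $j$th digits are 1 and 0, respectively. □

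PROPOSITION 3. *If an $n$-row tree with $\sigma$ nodes proves a bound smaller than $n$ for $\mathrm{CP}_n$, then $\mathcal C$ has a refutation of length at most $n^{33}\sigma L^{\log_2\sigma}$.*

PROOF. Add $cx\ge n$ to the system of every node, so that all leaves become infeasible. For a node, let $\mathcal H$ consist of the triangles of its inequalities. We show by induction that if its subtree has $\sigma$ nodes, then $\mathcal H$ has a refutation of the stated length. This suffices, since by Proposition 2 each member of $\mathcal H$ at the root is covered by a member of $\mathcal C$.

By Carathéodory's theorem, a nonnegative combination of the inequalities of a node needs at most $d+1$ terms. The triangle of each partial sum is covered by that of the previous partial sum and one member of $\mathcal H$. So the triangle of the combination is reached in at most $d+1$ steps.

*Leaves.* By Farkas' lemma, $0\le-1$ is such a combination. Its triangle is $\Omega\times\Omega$.

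*Cuts.* The points of admissible cells lie in $X$. So the triangle of an $n$-row cut is covered by the triangles of its $n$ combinations, and is reached in at most $n(d+1)+1\le n^{33}$ steps. We place these steps before the refutation for the child.

*Branching.* Let $T'$ and $T''$ be the triangles of the two new inequalities. No admissible cell lies in both. Let $\Pi'$ and $\Pi''$ be the refutations for the two children, where $\Pi'$ belongs to the smaller subtree. Decompose the complement $B$ of $T'$ as in Lemma 1, and write $B_{<j}=B_1\cup\dots\cup B_{j-1}$.

For $j=1,\dots,L$ in turn, write down a copy of $\Pi'$ in which each triangle $T$ is replaced by
$$T^{(j)}=B_{<j}\cup(B_j\cap T).$$
This set is a triangle. Indeed, if $T\cap R_j=\{f+f'>0\}$, then for large $\rho$,
$$T^{(j)}=\{\rho F_j(\alpha)+f(\alpha)-\rho F'_j(\beta)+f'(\beta)>0\}.$$
The $j$th copy ends with $B_{<j+1}$.

The set $T^{(j)}$ is covered by the copies of the earlier triangles used for $T$, together with the member of $\mathcal H$ used for $T$, if any. The set $T'$ is not needed, because it is disjoint from $B_j$. If no earlier triangle was used for $T$, we also use $B_{<j}$, which is empty or ends the previous copy. So Definition 2 is respected.

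The last copy ends with $B$, which covers $T''$. We append $\Pi''$, using $B$ in place of $T''$. The total length is $L|\Pi'|+|\Pi''|$. The smaller subtree has at most $\sigma/2$ nodes, so the stated bound is preserved. □

**5. A lower bound for refutations.** Put $r=\lfloor n/100\rfloor$. This section proves the following.

PROPOSITION 4. *Every refutation of $\mathcal C$ has length greater than $\frac12(n/4)^r$.*

We define a seminorm that is small on the members of $\mathcal C$ and much larger on $\Omega\times\Omega$. One step of a refutation can increase it by a large factor. We show that this increase can be undone by deleting a tiny fraction of the values of $\alpha$ and $\beta$.

For a color vector $\gamma\in[n-1]^n$, let $\mathbb E_\gamma$ denote expectation over the admissible cells with these colors. That is, $\alpha$ is uniform on $\Omega$, and independently each $\beta_i-\alpha_i$ is uniform on $D_{\gamma_i}$. For $J\subsetneq[n]$, let $\gamma^J$ be a random color vector that is a uniformly random injection on $J$ and equals 1 elsewhere. For a function $\varphi$ of the color vector, put
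$$\Lambda\varphi=\sum_{J\subsetneq[n]}(-1)^{n-1-|J|}\,\mathbb E\,\varphi(\gamma^J).$$
Then $|\Lambda\varphi|\le2^n\max|\varphi|$. Moreover,
$$\Lambda\varphi=\mathbb E\,\varphi(\gamma^J)\qquad\text{if }\varphi\text{ depends only on the coordinates in }J\subsetneq[n]. \tag{8}$$
To see this, pick $i\notin J$. The terms of two sets that differ only in $i$ cancel, and only the term of $[n]\setminus\{i\}$ remains.

For a real function $F$ on the cells, define
$$\nu(F)=\Lambda(\gamma\mapsto\mathbb E_\gamma F),\qquad \|F\|=\max_{f,f':\,\Omega\to[-1,1]}\big|\nu\big(F(\alpha,\beta)f(\alpha)f'(\beta)\big)\big|.$$
This is a seminorm, and it depends only on the values of $F$ at admissible cells. We identify sets with their indicator functions.

Let $U\subseteq\Omega$ be a nonempty set whose members agree on $I\subseteq[n]$. Its *density* is $\mu_I(U)=|U|/|G|^{n-|I|}$. It is *$\kappa$-spread outside $I$* if, for every $J$ disjoint from $I$, at most a fraction $(\kappa/|G|)^{|J|}$ of its members take any one value on $J$. We call $U$ an *$I$-core* if $\mu_I(U)\ge n^{-2r}$ and $U$ is $2n^2$-spread outside $I$.

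LEMMA 2. *Let $|I|\le2r$.*

(a) *$\|F\cdot R\|\le\|F\|$ for every rectangle $R$, and $\|F\cdot T\|\le L\|F\|$ for every triangle $T$.*

(b) *$\|C_I\|\le n^{-3n}$.*

(c) *If $U$ and $V$ are $I$-cores whose values on $I$ form edges of distinct colors, then $\nu(U\times V)\ge n^{-n}$.*

PROOF. (a) The first claim is clear. For the second, use Lemma 1 and the identity
$$[F_j(\alpha)=F'_j(\beta)]=\mathbb E\,\xi(F_j(\alpha))\,\xi(F'_j(\beta)),$$
where $\xi$ assigns independent random signs to the integers. It shows that $\|F\cdot B_j\|\le\|F\|$ for each $j$.

(b) Expanding $f,f':\Omega\to[-1,1]$ in the characters $\chi=(\chi_1,\dots,\chi_n)$ of $G^n$ gives
$$\mathbb E_\gamma f(\alpha)f'(\beta)=\sum_\chi\overline{\hat f(\chi)}\,\hat f'(\chi)\,\varphi_\chi(\gamma),\qquad \varphi_\chi(\gamma)=\prod_i\mathbb E_{z\in D_{\gamma_i}}\chi_i(z). \tag{9}$$
Let the *support* of $\chi$ be the set $J$ of indices with $\chi_i$ nontrivial. Then $\varphi_\chi$ depends only on the coordinates in $J$, and $|\varphi_\chi|\le\lambda^{|J|}$ by Proposition 1. Also $\sum_\chi|\hat f(\chi)\hat f'(\chi)|\le1$, by the Cauchy–Schwarz inequality and Parseval's identity.

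Inserting the factor $C_I$ multiplies (9) by $\theta(\gamma)=[\gamma\text{ is not injective on }I]$. If $I\cup J\ne[n]$, then $\Lambda(\theta\varphi_\chi)=0$ by (8). Otherwise $|J|\ge n-2r$, and
$$|\Lambda(\theta\varphi_\chi)|\le2^n\lambda^{n-2r}\le4^nn^{-3.92n}\le n^{-3n}. \tag{10}$$
This proves (b).

(c) Let $f,f'$ be the indicators of the projections of $U,V$ onto the coordinates outside $I$. Their means are $\mu=\mu_I(U)$ and $\mu'=\mu_I(V)$. Now let $\theta(\gamma)$ indicate that $\gamma$ agrees on $I$ with the colors of the given edges. Then $\mathbb E_\gamma(U\times V)$ equals $\rho\,\theta(\gamma)$ times the sum (9), taken over the coordinates outside $I$, where
$$\rho=(|G||D_1|)^{-|I|}\ge n^{-60r}.$$

By (8), $\tau=\Lambda\theta$ is the probability that a random injection on $I$ takes the given colors, so $\tau\ge n^{-2r}$. The trivial character contributes $\tau\mu\mu'\ge n^{-6r}$ to the value of $\Lambda$.

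Consider a nonempty support $J$ with $I\cup J\ne[n]$. By (8), $|\Lambda(\theta\varphi_\chi)|\le\tau\lambda^{|J|}$. Since $U$ is spread, the conditional mean of $f$ given the coordinates in $J$ is at most $\mu(2n^2)^{|J|}$. Parseval's identity gives
$$\sum_{\operatorname{supp}\chi\subseteq J}|\hat f(\chi)|^2\le\mu^2(2n^2)^{|J|},$$
and the analogous bound holds for $f'$. So all these supports together contribute at most
$$\tau\mu\mu'\big((1+2n^2\lambda)^n-1\big)\le\tfrac12\tau\mu\mu'$$
in absolute value. The remaining characters contribute at most $n^{-3n}$, as in (10). Hence
$$\nu(U\times V)\ge n^{-60r}\big(\tfrac12n^{-6r}-n^{-3n}\big)\ge n^{-n}.\qquad\square$$

To apply (c) inside a triangle we need cores on both sides with the same set $I$. Enlarging $I$ to suit one side may spoil the other side, and the following game controls this process.

Fix $f:\Omega\to\mathbb R$ and $\alpha\in\Omega$. Call $I$ *closed* for $(f,\alpha)$ if there is an $I$-core whose members $\alpha'$ all agree with $\alpha$ on $I$ and satisfy $f(\alpha')\ge f(\alpha)$. In the *game for $(f,\alpha)$*, two players enlarge a set $I$ that is initially empty. They alternate, with Builder making $r+1$ moves and Spoiler making $r$.

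- Builder adds any number of indices, possibly none, and must leave $I$ closed. She may add at most $r$ indices during the whole game.
- Spoiler adds one new index.

Builder wins if she completes all her moves. The game is finite, so one of the players has a winning strategy.

LEMMA 3. *For every $f$, Builder wins the game for $(f,\alpha)$ for all but less than a fraction $(4/n)^r$ of the $\alpha\in\Omega$.*

PROOF. Suppose not. Let $Y$ be the set of $\alpha$ for which Spoiler wins, and fix a winning strategy for each of them. We construct a single play, shrinking $Y$ as we go. At all times the members of $Y$ agree on $I$, and the play so far is legal for each of them and follows its strategy.

After $j$ moves of Builder that added $m$ indices in total, and $j'$ moves of Spoiler, we will have
$$\mu_I(Y)\ \ge\ (4/n)^r\,n^{2m}\,2^{-j}\,n^{-j'}\ \ge\ n^{2m-2r}. \tag{11}$$
The second inequality holds because $j\le r+1$ and $j'\le r$. Densities are at most 1, so (11) guarantees $m\le r$.

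At Spoiler's turn, keep the members of $Y$ whose strategies name the most popular index $i$. Among these, keep those with the most popular value of $\alpha_i$, and add $i$ to $I$. The density falls by a factor of at most $n$.

At Builder's turn, choose a set $J$ disjoint from $I$, and a value on $J$, so as to maximize $n^{-2|J|}\mu_{I\cup J}(Y')$. Here $Y'$ is the set of members of $Y$ with that value. Comparison with $J=\emptyset$ shows that $\mu_{I\cup J}(Y')\ge n^{2|J|}\mu_I(Y)$. Comparison with supersets of $J$ shows that $Y'$ is $n^2$-spread outside $I\cup J$.

Sort $Y'$ by $f$, and let $Y^-$ and $Y^+$ be its first and last $\lceil|Y'|/2\rceil$ members. Builder adds $J$, and we replace $Y$ by $Y^-$. Then (11) holds for both $Y^-$ and $Y^+$, and $Y^+$ is $2n^2$-spread. So $Y^+$ is a core that shows the new set $I$ to be closed for every $\alpha\in Y^-$.

At the end $Y$ is nonempty. For any of its members, Builder has beaten a winning strategy of Spoiler, a contradiction. □

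LEMMA 4. *For every triangle $T$ there are sets $Z,Z'\subseteq\Omega$, each of size less than $(4/n)^r|\Omega|$, and a partition of $(\Omega\setminus Z)\times(\Omega\setminus Z')$ into at most $(2n+1)^{4r}$ rectangles, with the following property. Each rectangle $R$ has a set $I_R$ with $|I_R|\le2r$ such that, for every $(\alpha,\beta)\in T\cap R$, there are $I_R$-cores $U$ and $V$ that agree on $I_R$ with $\alpha$ and $\beta$, respectively, and satisfy $U\times V\subseteq T$.*

PROOF. Write $T=\{f+f'>0\}$. Let $Z$ and $Z'$ be the exceptional sets of Lemma 3 for $f$ and $f'$. Fix a winning strategy of Builder for each $(f,\alpha)$ with $\alpha\notin Z$, and for each $(f',\beta)$ with $\beta\notin Z'$.

Given such $\alpha$ and $\beta$, we run the two games together, with current sets $I$ and $I'$. Both Builders make their first moves. Then we repeat the following while $I\ne I'$. If $I'\not\subseteq I$, the first Spoiler plays $\min(I'\setminus I)$. Otherwise the second Spoiler plays $\min(I\setminus I')$. The Builder of that game replies.

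Every index played by a Spoiler was added by the Builder of the other game. So neither Spoiler needs more than $r$ moves. The process ends with a common set of size at most $2r$ that is closed for both $(f,\alpha)$ and $(f',\beta)$.

Record each game as the list of its added indices, marked by player, with each move of Builder listed in increasing order. There are at most $(2n+1)^{2r}$ such lists. If $(\alpha,\beta)$ and $(\alpha',\beta')$ produce the same pair of lists, then so does $(\alpha,\beta')$, by induction on the moves. Hence the cells with a given pair of lists form a rectangle $R$, and we let $I_R$ be the final common set.

Finally, let $(\alpha,\beta)\in T\cap R$, and let $U,V$ be cores showing that $I_R$ is closed on the two sides. On $U\times V$ we have $f+f'\ge f(\alpha)+f'(\beta)>0$. □

PROOF OF PROPOSITION 4. Suppose that $T_1,\dots,T_\ell$ is a refutation of $\mathcal C$ with $\ell\le\frac12(n/4)^r$. Put
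$$\varepsilon=(2n+1)^{4r}L\,n^{-3n}\le n^{-2.9n}.$$
We construct rectangles $\Omega\times\Omega=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_\ell$ such that $\|T_j\cap Q_j\|\le\varepsilon$ for every $j$. At each step, each side loses at most $(4/n)^r|\Omega|$ elements.

Given $Q_{j-1}$, consider the triangle $T=T_j\cap Q_{j-1}$. It is covered by sets $H_1,\dots,H_k$ with $k\le n$. These are earlier triangles, except that the last may belong to $\mathcal C$. By induction and Lemma 2(a) and (b), $\|H_l\cap Q_{j-1}\|\le\varepsilon$ for each $l$. On admissible cells,
$$T=\sum_{l=1}^k\,(H_l\cap Q_{j-1})\cdot T_j\cdot\prod_{l'<l}(1-H_{l'}).$$
In each term, the first factor is multiplied by at most $n$ triangles. So Lemma 2(a) gives
$$\|T\|\le nL^n\varepsilon\le n^{1+1.5n-2.9n}<n^{-n}. \tag{12}$$

Apply Lemma 4 to $T$, and obtain $Q_j$ by deleting $Z$ and $Z'$ from the sides of $Q_{j-1}$. Let $R$ be a rectangle of the partition. Suppose that an admissible cell of $T\cap R$ had distinct colors on $I_R$. Its cores would satisfy $U\times V\subseteq T$, and Lemma 2(c) would give $\|T\|\ge\nu(U\times V)\ge n^{-n}$, contrary to (12).

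Thus every admissible cell of $T\cap R$ lies in $C_{I_R}$. By Lemma 2(a) and (b),
$$\|T\cap R\|=\|C_{I_R}\cdot T\cdot R\|\le Ln^{-3n}.$$
The sets $T\cap R$ partition $T_j\cap Q_j$. Summing over them gives $\|T_j\cap Q_j\|\le\varepsilon$, which completes the induction.

Since $T_\ell=\Omega\times\Omega$, we have $\|Q_\ell\|\le\varepsilon$. But each side of $Q_\ell$ contains at least half of $\Omega$, and is therefore an $\emptyset$-core. Lemma 2(c) gives $\|Q_\ell\|\ge n^{-n}>\varepsilon$, a contradiction. □

PROOF OF THEOREM 2(b). Let an $n$-row tree with $\sigma$ nodes prove a bound smaller than $n$. Propositions 3 and 4, with $2L\le n^2$, give
$$n^{33+2\log_2\sigma}\ \ge\ n^{33}\sigma L^{\log_2\sigma}\ >\ \tfrac12(n/4)^r\ \ge\ n^{0.9r}.$$
So $\log_2\sigma\ge(0.9r-33)/2\ge n/300$. In particular, the root alone proves no bound below $n$. By (4), the LP bound is exactly $n$. □

**6. Extensions and further research.** The constraints of $\mathrm{CP}_n$ have coefficients of both signs. The separation persists in the original setting of de Farias et al. (2002), where all constraints are knapsack constraints.

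COROLLARY 1. *For every sufficiently large prime $n$ there are an integer $z$ and an instance of* (1) *with $2d$ variables, both of encoding length polynomial in $n$, with the following properties. The groups have at most two variables, $c>0$, the entries of $A$ lie in $\{0,1,2\}$, and every unit vector is feasible. The optimal value is $z-1$, and $O(d^2)$ lift-and-project cuts prove this in the binary model. Every $n$-row tree that proves a bound smaller than $z$ has at least $2^{n/300}$ nodes.*

PROOF. Let $Ax\le b$ be the system of $\mathrm{CP}_n$, and write $A=A^+-A^-$. For each variable $x_j$ add a variable $x'_j$ that forms a group by itself. Consider
$$\max\Big\{cx+K\sum_j(x_j+x'_j):\quad x+x'\le\mathbf 1,\quad A^+x+A^-x'\le b+A^-\mathbf 1\Big\},$$
and put $z=Kd+n$. The claims about the entries and the unit vectors can be read from (3)–(7).

The points $(x(\alpha,\beta),\mathbf 1-x(\alpha,\beta))$ have the properties in Proposition 2, with objective value $z$. These properties and the estimate $n(2d+1)+1\le n^{33}$ are all that Proposition 3 needs. So the lower bound holds for every $K$.

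Put $\Delta=\sum_j(1-x_j-x'_j)\ge0$. The new system implies $Ax\le b+2\Delta\mathbf 1$. On each side of its disjunction, every cut in §3 follows from earlier inequalities by a nonnegative combination. The final bound $cx\le n-1$ is also such a combination. All these inequalities have small integer coefficients, so the sum of the multipliers can always be bounded by one integer $\theta\ge1$ of polynomial encoding length.

By induction, the $j$th cut becomes a lift-and-project cut for the new problem once its right-hand side is relaxed by $2\theta^j\Delta$. We thus derive $cx\le n-1+K\Delta$ for an integer $K$ of polynomial encoding length. For this $K$, the inequality says that the objective is at most $z-1$. An optimal solution of $\mathrm{CP}_n$, with $x'=\mathbf 1-x$, attains this value. □

De Farias et al. (2002) also proposed working without binary variables under a cardinality constraint.

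COROLLARY 2. *Theorem 2 remains true if the complementarity constraints of $\mathrm{CP}_n$ are replaced by the single requirement that at most $d/2$ variables be positive. Here $X$ in Definition 1 is the set of points of $[0,1]^d$ that meet this requirement, and the binary model is $0\le x_j\le y_j$, $\sum_jy_j\le d/2$.*

PROOF. Every former pair $(x_1,x_2)$ satisfies $2x_1+2x_2\ge1$, so the feasible set is unchanged. The set $X$ has grown, so every tree for the new problem is also a tree for $\mathrm{CP}_n$. In the binary model, the disjunction on $y_1$ gives $y_1+2y_2\ge1$, and then the disjunction on $y_2$ gives $y_1+y_2\ge1$. Together with $\sum_jy_j\le d/2$, these $d$ cuts imply the inequalities of (2), and the derivation of §3 applies. □

Theorem 2 is a worst-case statement about the size of proofs, and it does not predict which model is faster on a given application. In terms of the number of variables, the lower bound is $2^{\Omega(d^{1/31})}$. We have not optimized the exponent, and we do not know whether $2^{\Omega(d)}$ is possible. It would also be interesting to prove a separation for a familiar model, such as assignment with single sourcing. Finally, the derivation in §3 suggests a practical question: can a solver recognize the complementary pairs whose binary variables represent useful products, and introduce only those?

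**References**

Balas, E. 1979. Disjunctive programming. *Ann. Discrete Math.* **5** 3–51.

Balas, E., S. Ceria, G. Cornuéjols. 1993. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Programming* **58** 295–324.

Beale, E. M. L., J. A. Tomlin. 1970. Special facilities in a general mathematical programming system for nonconvex problems using ordered sets of variables. *Proc. Fifth Internat. Conf. Oper. Res.*, Tavistock, 447–454.

Bodur, M., S. Dash, O. Günlük. 2017. Cutting planes from extended LP formulations. *Math. Programming* **161** 159–192.

Bodur, M., A. Del Pia, S. S. Dey, M. Molinaro, S. Pokutta. 2018. Aggregation-based cutting-planes for packing and covering integer programs. *Math. Programming* **171** 331–359.

Chattopadhyay, A., Y. Filmus, S. Koroth, O. Meir, T. Pitassi. 2021. Query-to-communication lifting using low-discrepancy gadgets. *SIAM J. Comput.* **50** 171–210.

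Chvátal, V. 1973. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Math.* **4** 305–337.

Dantzig, G. B. 1960. On the significance of solving linear programming problems with some integer variables. *Econometrica* **28** 30–44.

Dash, S. 2005. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Math. Oper. Res.* **30** 678–700.

Dash, S., O. Günlük, R. Hildebrand. 2018. Binary extended formulations. arXiv:1801.01208.

de Farias, I. R., E. L. Johnson, G. L. Nemhauser. 2001. Branch-and-cut for combinatorial optimization problems without auxiliary binary variables. *Knowledge Engrg. Rev.* **16** 25–39.

de Farias, I. R., E. L. Johnson, G. L. Nemhauser. 2002. Facets of the complementarity knapsack polytope. *Math. Oper. Res.* **27** 210–226.

de Farias, I. R., E. Kozyreff, M. Zhao. 2014. Branch-and-cut for complementarity-constrained optimization. *Math. Programming Comput.* **6** 365–403.

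Del Pia, A., J. Linderoth, H. Zhu. 2022. New classes of facets for complementarity knapsack problems. arXiv:2203.02873.

Garg, A., M. Göös, P. Kamath, D. Sokolov. 2020. Monotone circuit lower bounds from resolution. *Theory Comput.* **16**(13) 1–30.

Gläser, M., M. E. Pfetsch. 2023. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

Göös, M., S. Lovett, R. Meka, T. Watson, D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* **45** 1835–1869.

Lidl, R., H. Niederreiter. 1997. *Finite Fields*, 2nd ed. Cambridge University Press.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* **62** 981–998.

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. Comput.* **40** 1969–2000.

Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.
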